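# Inducing Stackelberg Equilibria against Many Attacker Types via Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong Stackelberg equilibrium (SSE) resolves every tie of the attacker in the defender's favor. Guo et al. (2019) showed that the defender cannot always obtain this outcome by a small change of strategy. They settled the case of one attacker type by linear programming and left Bayesian games open. There, a single change must break the ties of all types at once.

We show that this task is governed by mean-payoff games. Suppose that subsets of schedules are schedules (SSAS) and that a defender best-response oracle is available. Then deciding whether a given Bayesian SSE is inducible reduces in polynomial time to mean-payoff games, for arbitrary payoffs and any number of types. The converse reduction holds already for one resource and singleton schedules. Without SSAS the problem is NP-complete, even for one resource.

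We also compute the best inducible commitment against the worst type, which includes minimax regret. Under the same two assumptions, this takes polynomial time if the defender's payoffs do not depend on the type. It reduces to mean-payoff games if the attackers' reward–penalty pairs lie on a line. It is NP-hard if the defender's payoffs may depend on the type and those pairs range over any fixed two-dimensional polygon.

## 1 Introduction

Security agencies rarely know which adversary they face, so Stackelberg security games commonly include several attacker types. The usual solution is the Bayesian SSE, in which each type picks the best response that the defender likes most. The usual justification is that a slight change of coverage makes this response strictly best.

Guo et al. (2019) examined this justification for a single type. They defined the *utility guarantee* of a strategy and the *inducible Stackelberg equilibrium* (ISE), which maximizes it. They proved that under SSAS an SSE is inducible whenever the attacked target has positive coverage, and that computing an ISE reduces to computing SSEs. They named Bayesian games as future work.

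Their method tests one target at a time, and this no longer suffices with several types. Uncovering a target to attract one type may attract another type whom the defender wants elsewhere. Each type may also have several acceptable targets, so the successful changes form a union of exponentially many cones. We obtain four results.

1) Under SSAS, the inducibility of any given strategy can be decided by solving polynomially many mean-payoff games (MPGs). The algorithm also returns the required change of strategy (Theorem 8a).

2) Conversely, any inducibility test solves MPGs, even if it only handles games with one resource, singleton schedules and a unique, known SSE (Theorem 8b).

3) Without SSAS the test is NP-complete (Theorem 9).

4) We classify the computation of an ISE against the worst type (Theorems 12 and 13):

| Payoffs, under SSAS | Worst-type ISE |
|---|---|
| Defender's payoffs independent of the type | polynomial time |
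| Attackers' payoff pairs in a fixed segment, defender's arbitrary | equivalent to MPGs |
| Attackers' payoff pairs in a fixed two-dimensional polygon, defender's arbitrary | NP-hard |

All upper bounds use a defender best-response oracle. The lower bounds in the table hold for one resource and singleton schedules.

A recent preprint solves MPGs of input length $L$ in time $2^{O(\log^2 L)}$ (OpenAI 2026), which makes our MPG-based algorithms quasipolynomial. A later one announces strongly polynomial bounds (arXiv:2612.09645), and any polynomial MPG algorithm makes ours polynomial. None of our proofs depends on these preprints.

#### Other Related Works

Inducible responses go back to von Stengel and Zamir (2010). Gan et al. (2023) study one follower who responds only approximately. Computing a Bayesian SSE is NP-hard even without schedules (Li, Conitzer, and Korzhyk 2016), so our test takes the strategy as input. Brown et al. (2014) impose a utility bound for each type under favorable tie-breaking, and use integer programs and the heuristic ORIGAMI-M. Nguyen et al. (2014) introduced minimax regret to security games. The idea of seeking a least sufficient coverage comes from ORIGAMI (Kiekintveld et al. 2009).

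The equivalence between max-plus inequalities and MPGs is due to Möhring, Skutella, and Stork (2004) and Akian, Gaubert, and Guterman (2012). Allamigeon et al. (2014) treat strict inequalities, and Bodirsky and Mamino (2018) study more general constraints closed under maxima. Our Lemma 4 adapts this equivalence to multiplicative coefficients and variables of either sign. To our knowledge, the connection with inducibility is new.

## 2 Preliminaries

### 2.1 Bayesian Security Games with Arbitrary Schedules

Let $T=\{1,\dots,n\}$ be the targets. A joint schedule is a vector in $\{0,1\}^n$, and $C$ is the convex hull of the feasible ones. We identify a mixed strategy with its coverage vector $c\in C$. Under SSAS (Korzhyk et al. 2011), $C$ is *down-closed*: if $c\in C$ and $0\le c'\le c$, then $c'\in C$. A game is *simple* if it has one resource and singleton schedules, so that $C=\{c\ge0:\sum_t c_t\le1\}$.

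Type $k\in\{1,\dots,K\}$ has probability $p_k>0$. Attacking $t$ gives him
$$A^k_t(c_t)=(1-c_t)R^k_t+c_tP^k_t,$$
where $R^k_t$ is the reward, $P^k_t$ is the penalty, and the *slope* $b^k_t=R^k_t-P^k_t$ is positive. The defender then receives $D^k_t(c_t)$, which is affine and strictly increasing. Her payoffs are *common* if $D^k_t$ does not depend on $k$. All data are rational and given in binary, and all affine functions are extended to $\mathbb R$.

Our algorithms use an oracle that maximizes linear functions over $C$. Under SSAS this is the defender's best-response problem, which is polynomially equivalent to computing single-type SSEs (Xu 2016). The oracle lets us solve linear programs over $C$, whose facets have polynomial encoding length (Grötschel, Lovász, and Schrijver 1988). Strict inequalities are handled by maximizing a common slack.

### 2.2 Equilibria and Tie-Breaking

The attack set of type $k$ is $\Gamma_k(c)=\arg\max_tA^k_t(c_t)$. Define
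$$U_k^+(c)=\max_{t\in\Gamma_k(c)}D^k_t(c_t),\qquad U_k^-(c)=\min_{t\in\Gamma_k(c)}D^k_t(c_t),\qquad U^\pm=\sum_kp_kU_k^\pm .$$
An SSE strategy maximizes $U^+$. Following Guo et al., the utility guarantee is
$$U^I(c)=\limsup_{c'\to c,\ c'\in C}U^-(c'),$$
where $c'=c$ is allowed. An ISE strategy maximizes $U^I$.

Near $c$ we have $\Gamma_k(c')\subseteq\Gamma_k(c)$. Hence $\limsup_{c'\to c}U_k^-(c')\le U_k^+(c)$ for each $k$, and $U^I\le U^+$. We call $c$ *inducible* if $U^I(c)=U^+(c)$. An inducible SSE strategy is therefore an ISE strategy.

### 2.3 Mean-Payoff Games

An MPG is a directed graph without sinks, with integer arc weights in binary and with vertices divided between Max and Min. A vertex is *winning* if Max can secure a nonnegative long-run average weight from it. An *MPG oracle* returns the winning vertices. We use three known facts.

**(F1)** A vertex is winning iff Max can fix one outgoing arc at each of his vertices so that no negative cycle is reachable from it (Ehrenfeucht and Mycielski 1979).

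**(F2)** The *max-atom problem* asks whether constraints $y_s\le\max(y_t,y_u)+w$, with integers $w$ in binary, have a real solution. It is polynomial-time equivalent to solving MPGs (Möhring, Skutella, and Stork 2004).

**(F3)** View inequalities $y_s\le y_t+w$ and $y_s<y_t+w$ as arcs $s\to t$ of weight $w$. They have a common solution iff every simple cycle has nonnegative weight, and positive weight if it contains a strict arc. This is the standard shortest-path criterion.

## 3 Motivating Example

Take a simple game with two targets and two equally likely types. Put $y_t=1-2c_t$ and fix $\alpha>0$. Type $k$ gets $y_k$ at target $k$, and $\alpha y_t$ at the other target $t$. The defender gets $1+c_k$ in the first case and $c_t-1$ in the second.

The coverage $(\frac12,\frac12)$ is an SSE of value $\frac32$. SSAS holds and both targets are covered, so either type alone could be steered to the desired target. Steering both requires
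$$y_1>\alpha y_2,\qquad y_2>\alpha y_1,\qquad y_1+y_2\ge0 .$$
If $\alpha<1$, lowering both coverages equally works. If $\alpha\ge1$, adding the first two inequalities contradicts the third, and no strategy guarantees more than $1$.

Inducibility here depends on a product of slope ratios around a cycle. When a type has several acceptable targets, the defender can choose which cycles arise. This is the choice that Max faces in (F1).

## 4 Inducibility against Many Types

We treat a more general question, in which the defender names the utility she requires against each type.

**Definition 1 (Attainable Vector).** A vector $v\in\mathbb R^K$ is *attainable at* $c$ if some sequence $c^i\to c$ in $C$ has $\liminf_iU_k^-(c^i)\ge v_k$ for all $k$.

By the bounds in Section 2.2, $c$ is inducible iff $(U_k^+(c))_k$ is attainable at $c$.

**Definition 2 (Steering).** An instance gives each type a nonempty list $T_k\subseteq T$ and thresholds $g^k_t$. A vector $c\ge0$ is *safe* if, for all $k$, every maximizer $s$ of $A^k_s(c_s)$ over $T_k$ has $c_s\ge g^k_s$. The task is to find a safe vector in $C$ or report that there is none.

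Equivalently, $c\ge0$ is safe iff for all $k$ and all $s\in T_k$,
$$c_s\ge g^k_s\quad\vee\quad\bigvee_{t\in T_k\setminus\{s\}}A^k_s(c_s)<A^k_t(c_t).\tag{1}$$
Lowering coordinates other than $s$ preserves (1). Hence *the coordinatewise minimum of two safe vectors is safe*. A *selection* chooses one inequality from each disjunction.

An instance is *centered at* $z\in\mathbb Q^n$ if, for each $k$, the value $A^k_t(z_t)$ is the same for all $t\in T_k$. The point $z$ need not lie in $C$.

**Lemma 3.** *Fix $c\in C$ and $v$. Let $T_k=\Gamma_k(c)$, and let $g^k_t=0$ if $D^k_t(c_t)\ge v_k$ and $g^k_t=2$ otherwise. This instance is centered at $c$. It has a safe vector $c'\in C$ iff $v$ is attainable at $c$, and then $(1-\varepsilon)c+\varepsilon c'$ attains $v$ as $\varepsilon\downarrow0$.*

*Proof.* The instance is centered by the definition of $\Gamma_k(c)$. Suppose that $c^i$ attains $v$. For large $i$, the set $\Gamma_k(c^i)$ lies in $T_k$ and contains no target with $D^k_t(c_t)<v_k$. So $c^i$ is safe.

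Conversely, let $c'\in C$ be safe. All targets of $T_k$ tie at $c$, so type $k$ ranks them at $(1-\varepsilon)c+\varepsilon c'$ exactly as at $c'$. For small $\varepsilon>0$, no other target is a best response. Since $c'_t\le1$, every best response has threshold $0$, and so has $D^k_t(c_t)\ge v_k$. The claim follows by continuity of $D^k_t$. ∎

Write $\prec$ for either $\le$ or $<$. A *homogeneous atom* is an inequality $y_s\prec ay_t$ with rational $a>0$. An *additive atom* is an inequality $y_s\prec y_t+w$ with rational $w$. A *clause* is a nonempty disjunction of atoms with the same left variable, called its *head*.

**Lemma 4.** *With an MPG oracle, one can decide in polynomial time whether a system of homogeneous clauses has a real solution. The same holds for a system of additive clauses. In both cases, clauses may also contain atoms $y_s\prec\gamma$, and the system may contain bounds $\gamma\prec y_t$, for rational constants $\gamma$.*

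*Proof sketch.* After taking logarithms, one MPG finds the variables that can be made positive. A greedy step finds those that can then be zero. A second MPG decides whether the rest can be negative. The full proof is in the Appendix. ∎

The resource constraints are not clauses of this kind, and there may be exponentially many of them. Closure under minima lets us handle them separately.

**Theorem 5.** *Under SSAS, with oracles for $C$ and for MPGs, steering is solvable in polynomial time if either (i) the instance is centered at a given $z$, or (ii) each type has the same slope at all targets.*

*Proof.* In case (i), put $y=z-c$. Then (1) becomes
$$y_s\le z_s-g^k_s\quad\vee\quad\bigvee_{t\in T_k\setminus\{s\}}y_s<(b^k_t/b^k_s)\,y_t,$$
and $c\ge0$ becomes $y\le z$. In case (ii), putting $y=-c$ gives additive clauses. In both cases, Lemma 4 tests whether some safe vector obeys given strict or weak upper bounds on its coordinates.

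Let $S$ be the set of all safe vectors, inside $C$ or not. It is nonempty because large vectors are safe. Let $m_t=\inf\{c_t:c\in S\}$. This is the value of a linear program given by some selection, so it is a rational of polynomial size. Binary search and rational reconstruction find it exactly, and one more test tells whether it is attained. Put $I_t=[m_t,\infty)$ if it is, and $I_t=(m_t,\infty)$ otherwise.

Clearly $S\subseteq\prod_tI_t$. Conversely, let $q\in\prod_tI_t$. For each $t$, choose a safe vector whose $t$-th coordinate is at most $q_t$. The minimum of these $n$ vectors is safe and at most $q$. Since $C$ is down-closed,
$$S\cap C\ne\emptyset\iff C\cap\textstyle\prod_tI_t\ne\emptyset .$$
A linear program decides the right side and finds a point $q$ in it, if there is one.

To construct a solution, go through the atoms of (1) once. Delete an atom whenever the remaining system still has a solution $0\le c\le q$. At the end each clause has exactly one atom, since otherwise a further deletion would have succeeded. A linear program now gives a safe $c\le q$, and $c\in C$ because $C$ is down-closed. ∎

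## 5 ISE vs. SSE

The sufficient condition of Guo et al. survives when the defender's payoffs are common. Section 3 shows that this extra assumption cannot be dropped.

**Proposition 6.** *Assume SSAS and common defender payoffs. If each type $k$ has a target $t_k\in\Gamma_k(c)$ with $D_{t_k}(c_{t_k})=U_k^+(c)$ and $c_{t_k}>0$, then $c$ is inducible.*

*Proof.* Rank the distinct values $D_t(c_t)$ in decreasing order, and let $r(t)\ge1$ be the rank of target $t$. Lower each positive $c_t$ by $\varepsilon^{r(t)}$. For small $\varepsilon$ the result lies in $C$. Any $s\in\Gamma_k(c)$ that is worse for the defender than $t_k$ has $r(s)>r(t_k)$. So type $k$ gains less at $s$ than at $t_k$, and $s$ leaves his attack set. ∎

### 5.1 Equivalence with Mean-Payoff Games

Our lower bounds turn variables into targets and clauses into types. Consider a clause $\bigvee_iy_s<\varphi_i(y_{t_i})$ in which $s$ and the $t_i$ are distinct. Its *clause type* ranks targets by the following scores:

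- the head $s$ scores $y_s$;
- each $t_i$ scores $\varphi_i(y_{t_i})$;
- every other target has a *filler* score.

The $t_i$ are *good* targets, where the defender gets $1+c_t$. All other targets are *bad*, and there she gets $c_t-1$. The construction gives:

**(G)** If all best responses are good, the clause holds. The converse is true whenever no filler exceeds $y_s$.

**Lemma 7.** *From a max-atom instance one can compute the following in polynomial time.*

*(a) An equisatisfiable system on $n\ge2$ variables, with clauses $y_s<\max(y_t,y_u)+w$, where $s\notin\{t,u\}$ and $w$ is an integer.*

*(b) Given also a rational $\eta\in(0,1)$, clause types on the same $n$ variables with scores $\alpha^k_ty_t$, where $|\alpha^k_t-1|\le\eta$. Some $y\in\mathbb R^n$ makes all best responses good iff the instance is satisfiable. Every such $y$ is positive and has $\max_ty_t<(1+\eta)\min_ty_t$. Every target is bad for some type.*

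*Proof.* (a) Give each variable $y_t$ a copy $y_t'$. Use the copies on all right sides, and add the constraints $y_t'\le y_t$. Let $n$ be the new number of variables. Make all constraints strict and replace each $w$ by $nw+1$. A simple cycle now has positive weight iff it had nonnegative weight before. Apply (F3) to each selection.

(b) Let $M\ge1$ bound the absolute weights in (a), and put $\varepsilon=\eta/(8nM^2)$. Form the system $H$ with
$$y_s<(1+\varepsilon w)\max(y_t,y_u)\ \text{ for each clause of (a)},\qquad y_s<(1+\eta)y_t\ \text{ for all }s\ne t .$$
The second family gives $y_s<(1+\eta)^2y_s$. So all solutions are positive and obey the ratio bound.

Suppose that $H$ has a solution, and select true atoms. Every cycle of selected atoms of the first family has $\prod(1+\varepsilon w)>1$. Since $1+x\le e^x$, it has $\sum w>0$. So (a) is satisfiable.

Conversely, take a selection for (a) whose simple cycles all have $\sum w\ge1$, and add the whole second family. We use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. Along a simple cycle within the first family, the logarithms of the coefficients sum to at least $\varepsilon-n\varepsilon^2M^2>0$. Along any other simple cycle they sum to at least $\eta/2-2n\varepsilon M>0$. By (F3), $H$ has a positive solution.

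Take the clause types of $H$ with fillers $(1-\eta)y_t$. At any solution of $H$ the fillers are below the head's score. So (G) completes the proof. ∎

**Theorem 8.**

*(a) Under SSAS, with oracles for $C$ and for MPGs, one can decide in polynomial time whether a given rational $v$ is attainable at a given rational $c\in C$, and find a direction that attains it. In particular, one can decide whether a given SSE is inducible.*

*(b) The max-atom problem reduces in polynomial time to deciding whether the SSE of a simple game is inducible, even when the SSE coverage is unique and is given.*

*Proof.* Part (a) combines Lemma 3 and Theorem 5.

For (b), apply Lemma 7b with $\eta=\frac12$ and $y_t=1-nc_t$, and use the scores as utilities. The clause types share probability $\frac1{n+1}$ equally. Add an *anchor* type of probability $\frac n{n+1}$, with utility $y_t$ and defender payoff $c_t$ at each target $t$.

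At $c^\circ=(\frac1n,\dots,\frac1n)$, all types are indifferent among all targets. Any other $c\in C$ has $\min_tc_t=\frac1n-\mu$ with $\mu>0$, and hence $\max_tc_t\le\frac1n+(n-1)\mu$. The anchor attacks a least covered target, so
$$U^+(c)\le U^+(c^\circ)-\frac{n\mu}{n+1}+\frac{(n-1)\mu}{n+1}<U^+(c^\circ).$$
Thus $c^\circ$ is the unique SSE coverage.

At $c^\circ$ the defender is indifferent to the anchor's choice. By Lemma 3, $c^\circ$ is inducible iff some $c\in C$ makes all best responses of all clause types good. Any $y$ that does so is positive, so it can be scaled into $(0,1]^n$, which gives $c\in C$. Lemma 7b now gives the claim. ∎

The size of the loss $U^+-U^I$ is NP-hard to compute, even in simple games. Given a digraph, repeat the construction above with one clause $y_s<y_t$ per arc and fillers $y_t-1$. Every ordering of the $y_t$ occurs arbitrarily near $c^\circ$. So the loss at $c^\circ$ is a known multiple of the size of a minimum feedback arc set, whose computation is NP-hard (Karp 1972).

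### 5.2 Games without SSAS

**Theorem 9.** *For games with one resource and an explicit list of schedules, deciding whether a given strategy is inducible is NP-complete. Hardness holds even if the defender's payoffs are common and the strategy is the unique SSE coverage.*

*Proof.* For membership, guess a selection in Lemma 3 and solve a linear program.

For hardness, take a 3-SAT formula on $m$ variables. The targets are the $2m$ literals and one more target $o$. A schedule covers $o$ and the literals true under an assignment. We allow the two constant assignments and those differing from one of them in exactly one variable.

Every $c\in C$ has $c_\ell+c_{\bar\ell}=c_o\le1$. The convex hull of the allowed assignments in $[0,1]^m$ is full-dimensional and symmetric about $(\frac12,\dots,\frac12)$. It therefore contains a neighborhood of that point.

The defender gets $c_\ell$ at a literal $\ell$ and $c_o-2$ at $o$. The types are as follows.

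- Each clause of the formula has a type who gets $1-2c_\ell$ at its literals and $1-c_o$ at $o$. These types share probability $\frac13$.
- An anchor of probability $\frac23$ gets $1-2c_\ell$ at every literal.
- All remaining utilities are $-2-c_t$, and are never maximal.

If $\min_\ell c_\ell=\frac12-\mu$, then $\mu\ge0$ and $\max_\ell c_\ell\le\frac12+\mu$. So $U^+(c)\le\frac12-\frac\mu3$. The value $\frac12$ is reached exactly when all $c_\ell=\frac12$ and $c_o=1$, so this is the unique SSE coverage.

By Lemma 3, it is inducible iff some $c\in C$ gives every clause a literal with $c_\ell<c_o/2$. Complementary literals cannot both have this property, so such a $c$ yields a satisfying assignment. Conversely, any satisfying assignment is realized in this way within the neighborhood above. ∎

## 6 Computing an ISE against the Worst Type

A defender without a reliable prior can extend the caution of the ISE from ties to types.

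**Definition 10 (Worst-Type ISE).** Given rational benchmarks $\beta_k$, let $W(c)=\min_k(U_k^-(c)-\beta_k)$ and $W^*=\sup_{c\in C}W(c)$. A *worst-type ISE* is a strategy $c^*$ with $\limsup_{c\to c^*}W(c)=W^*$.

One exists by compactness, and computing it means finding both $c^*$ and $W^*$. Zero benchmarks give the maximin criterion. Taking $\beta_k$ to be the ISE value against type $k$ alone gives minimax regret.

### 6.1 A Polynomial-time Reduction to Steering

**Lemma 11.** *With the oracle for $C$, computing a worst-type ISE reduces in polynomial time to steering instances with $T_k=T$ and $g^k_t=(D^k_t)^{-1}(v+\beta_k)$, where $v\in\mathbb Q$.*

*Proof.* A strategy $c$ is safe for these thresholds iff $W(c)\ge v$. Treat $v$ as a variable. Each selection $\sigma$ then defines a set $Q_\sigma\subseteq C\times\mathbb R$ by linear inequalities. If $Q_\sigma$ is nonempty, weakening its strict inequalities gives its closure. The supremum of $v$ over $Q_\sigma$ is thus the value of a linear program, with denominator at most $2^L$ for a polynomially bounded $L$. The largest of these values is $W^*$.

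Binary search finds $c$ and $v$ with $W(c)\ge v>W^*-2^{-2L}$. Choose $\sigma$ with $(c,v)\in Q_\sigma$. Its value lies in $[v,W^*]$, so it equals $W^*$. An optimum $(c^*,W^*)$ of its linear program is a limit of points of $Q_\sigma$. Hence $c^*$ is a worst-type ISE. ∎

Call the attackers' payoffs *collinear* if there is $(\lambda,\nu)\ne(0,0)$ such that $\lambda R^k_t+\nu P^k_t$ depends only on $k$. This covers the case in which each type pays the same fine wherever he is caught. It also covers penalties that are a fixed multiple of rewards.

**Theorem 12.** *Under SSAS, with the oracle for $C$, a worst-type ISE can be computed*

*(a) in polynomial time, if the defender's payoffs are common;*

*(b) in polynomial time with an MPG oracle, if the attackers' payoffs are collinear.*

*Proof.* It suffices to solve the instances of Lemma 11.

(a) Order the types by decreasing $\beta_k$, so that $g^1\ge\dots\ge g^K$ coordinatewise. Start from $\ell=0$. For $k=1,\dots,K$, compute $w=\max_tA^k_t(\max(\ell_t,g^k_t))$ and then set
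$$\ell_s\leftarrow\max\bigl\{\ell_s,\ \min\bigl(g^k_s,\ (A^k_s)^{-1}(w)+\varepsilon\bigr)\bigr\}\quad\text{for all }s .$$
For small $\varepsilon>0$, every quantity is an affine function of $\varepsilon$ with coefficients of polynomial size.

*The final $\ell$ is safe.* Let $t$ attain $w$ in round $k$. That round sets $\ell_t$ to $\max(\ell_t,g^k_t)$. Later rounds leave $\ell_t$ unchanged because their thresholds are no larger. So type $k$ still gets $w$ at $t$ in the end. Any $s$ that ends with $\ell_s<g^k_s$ has $\ell_s\ge(A^k_s)^{-1}(w)+\varepsilon$, and so gives him less than $w$.

*Every safe $c$ satisfies $\ell\le c$ for all small $\varepsilon$.* Assume this before round $k$. A best response $t$ at $c$ has $c_t\ge\max(\ell_t,g^k_t)$. So type $k$ gets at most $w(\varepsilon)$ at $c$, and by taking the limit, at most $w(0)$. If $c_s<g^k_s$, then $s$ is not a best response, so $c_s>(A^k_s)^{-1}(w(0))$. The update therefore preserves $\ell_s\le c_s$ for small $\varepsilon$. It also does so if $c_s\ge g^k_s$.

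Since $C$ is down-closed, it contains a safe vector iff $\ell\in C$ for all small $\varepsilon$. All comparisons involved, including those with the facets of $C$, have coefficients of polynomial size. So it suffices to run the procedure with one explicit $\varepsilon=2^{-\mathrm{poly}}$.

(b) Find a rational pair $(\lambda,\nu)$ by linear algebra. If $\lambda+\nu\ne0$, the instances are centered at $z_t=\nu/(\lambda+\nu)$. Otherwise each type has a single slope. Theorem 5 applies in both cases. ∎

### 6.2 A Dichotomy for Attacker Payoffs

**Theorem 13.** *Fix a convex rational polytope $\Lambda\subseteq\{(R,P):R>P\}$. Consider simple games with all attacker payoff pairs in $\Lambda$, type-dependent defender payoffs in $[-1,2]$, and zero benchmarks.*

*(a) If $\dim\Lambda=1$, computing a worst-type ISE is polynomial-time equivalent to solving MPGs.*

*(b) If $\dim\Lambda=2$, it is NP-hard to distinguish $W^*\ge1$ from $W^*\le0$.*

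*Proof.* The upper bound in (a) is Theorem 12b. The lower bounds use only clause types. So $W(c)\ge1$ if all best responses at $c$ are good, and $W(c)\le0$ otherwise.

*An embedding.* Consider strict clauses with right sides $ay_t+w$, where $0<a\le2$ and $|w|\le2X$. Suppose that the system, if satisfiable, has a solution in $[-X,X]^n$. Suppose also that there are constants $r$ and $b,\theta>0$ such that $\Lambda$ contains every pair with reward within $\theta$ of $r$ and slope $ab$, for $a=1$ and for each $a$ used.

Put $c_t=\delta(X-y_t)$ with $\delta=\min\{\frac1{2nX},\frac\theta{4bX}\}$. Use fillers $y_t-2X$ and utilities $r+b\delta\cdot\text{score}$. The score $ay_t+w$ then has reward $r+b\delta(aX+w)$ and slope $ab$, so its payoff pair is in $\Lambda$. A solution in $[-X,X]^n$ gives $c\in C$, with no filler above a head. By (G), $W^*\ge1$ if the system is satisfiable, and $W^*\le0$ otherwise.

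(a) If all pairs in $\Lambda$ have the same slope, embed the system of Lemma 7a with $X=n(M+1)$, where $M$ bounds its absolute weights. If it is satisfiable, a solution in $[-X,X]^n$ is obtained from a feasible selection by lowering each weight by $1/n$ and taking shortest-path potentials.

Otherwise $\Lambda$ supplies the utilities $r+b'(z-c_t)$, for fixed $r,z$ and all $b'$ in an interval around some $b>0$. Apply Lemma 7b with $\eta\le1/(2n(|z|+1))$, small enough that all $\alpha^k_tb$ and $b/\alpha^k_t$ lie in this interval.

- If $z>0$, put $y_t=z-c_t$ and use slopes $\alpha^k_tb$. Scaling a solution to $\max_ty_t=z$ gives $0\le c_t\le\eta z$, so $c\in C$.
- If $z\le0$, put $y_t=1/(c_t-z)$ and use slopes $b/\alpha^k_t$. The utility is $r-b/(\alpha^k_ty_t)$, which increases with the score. A target with $c_t=z$ would be a best response of every type, and is bad for one of them, so such $c$ have $W(c)\le0$. Scaling a solution to $\max_ty_t=1/(|z|+\frac1{2n})$ gives $\frac1{2n}\le c_t\le\frac1n$, so $c\in C$.

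In each case, $W^*\ge1$ iff the max-atom instance is satisfiable.

(b) Near an interior point of $\Lambda$, the embedding permits $a\in\{1-\rho,1,1+\rho\}$ for a fixed rational $\rho\in(0,1)$. We combine two familiar devices: repeated folding (as in Telgarsky 2016), and expressing negation monotonically when a sum is fixed (as in Berkowitz 1982).

Given a 3-SAT formula on $m$ variables, put $h_j=2^{m-j+1}$. On the variables $x,u_0,v_0,\dots,u_m,v_m$, impose
$$u_0<(1+\rho)x,\qquad v_0<(1-\rho)x,$$
$$u_j<\max(u_{j-1},v_{j-1})-h_j,\qquad v_j<\min(u_{j-1},v_{j-1})+h_j\qquad(1\le j\le m).$$
The last inequality stands for two clauses. For each clause of the formula, add a clause with head $x$. It has the atom $x<u_j$ for each positive literal $j$, and $x<v_j$ for each negative literal $j$.

In any solution, $u_j+v_j$ decreases with $j$ and starts below $2x$. So $x<u_j$ and $x<v_j$ never both hold, and the formula is satisfiable.

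Conversely, let $\sigma_1,\dots,\sigma_m\in\{\pm1\}$ be a satisfying assignment, and put $\sigma_0=1$. Define $d_m=\sigma_m$ and $d_{j-1}=\sigma_{j-1}(d_j+h_j)$. By backward induction, $d_j$ is an odd integer of sign $\sigma_j$ with $|d_j|<h_j$. Also $d_j=|d_{j-1}|-h_j$ for $j\ge1$. With $\tau_j=\frac{j+1}{m+2}$, set
$$x=d_0/\rho,\qquad u_j=x+d_j-\tau_j,\qquad v_j=x-d_j-\tau_j .$$
Each displayed inequality holds with slack $\frac1{m+2}$. Since $|d_j|\ge1>\tau_j$, the atom of every true literal holds as well. All values lie in $[-X,X]$ for $X=2^{m+3}/\rho$, so the embedding applies. ∎

### 6.3 Algorithmic Implementation

The hard instances above have exponentially small margins. When the margin is large, an ascending procedure in the style of ORIGAMI-M suffices for arbitrary payoffs. Start at $\ell=0$. While some type $k$ has a maximizer $s$ over $T_k$ with $\ell_s<g^k_s$, raise $\ell_s$ by $\delta$.

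**Proposition 14.** *Assume SSAS. If there is $c\in C$ such that every $c'\ge0$ with $c-\delta\mathbf 1\le c'\le c$ is safe, then the procedure returns a safe vector in $C$ within $n/\delta$ steps.*

*Proof.* Round $c$ down to multiples of $\delta$ to get a safe $q\in C$. Suppose that $\ell\le q$ and the procedure picks $k$ and $s$. If $\ell_s=q_s$, then $s$ is also a maximizer at $q$, and $q_s<g^k_s$ contradicts safety. So $\ell_s\le q_s-\delta$, and $\ell\le q$ is preserved. This bounds the number of steps and keeps $\ell$ in $C$. ∎

## 7 Conclusion

With one attacker type, inducibility is decided by linear programming. With many types and SSAS, it is equivalent to solving mean-payoff games, given a best-response oracle. With arbitrary schedules it is NP-complete, already for one resource. Under SSAS, the same method computes exact worst-type equilibria for collinear attacker payoffs, while no two-dimensional range of such payoffs is tractable unless P = NP.

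Our algorithms optimize against the worst type, and do not maximize the expected guarantee $U^I$. The test also remains open for coverage polytopes that are closed under minima but are not down-closed.

## References

Akian, M.; Gaubert, S.; and Guterman, A. 2012. Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.* 22(1).

Allamigeon, X.; Fahrenberg, U.; Gaubert, S.; Katz, R. D.; and Legay, A. 2014. Tropical Fourier–Motzkin elimination, with an application to real-time verification. *Int. J. Algebra Comput.* 24(5).

arXiv:2612.09645. 2026. Explicit strongly polynomial bounds for mean-payoff and parity games. Preprint.

Berkowitz, S. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Bodirsky, M., and Mamino, M. 2018. Tropically convex constraint satisfaction. *Theory Comput. Syst.* 62(3).

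Brown, M.; An, B.; Kiekintveld, C.; Ordóñez, F.; and Tambe, M. 2014. An extended study on multi-objective security games. *Auton. Agents Multi-Agent Syst.* 28:31–71.

Ehrenfeucht, A., and Mycielski, J. 1979. Positional strategies for mean payoff games. *Int. J. Game Theory* 8.

Gan, J.; Han, M.; Wu, J.; and Xu, H. 2023. Robust Stackelberg equilibria. In *EC*.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guo, Q.; Gan, J.; Fang, F.; Tran-Thanh, L.; Tambe, M.; and An, B. 2019. On the inducibility of Stackelberg equilibrium for security games. In *AAAI*. arXiv:1811.03823.

Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

Kiekintveld, C.; Jain, M.; Tsai, J.; Pita, J.; Ordóñez, F.; and Tambe, M. 2009. Computing optimal randomized resource allocations for massive security games. In *AAMAS*.

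Korzhyk, D.; Yin, Z.; Kiekintveld, C.; Conitzer, V.; and Tambe, M. 2011. Stackelberg vs. Nash in security games. *J. Artif. Intell. Res.* 41:297–327.

Li, Y.; Conitzer, V.; and Korzhyk, D. 2016. Catcher-evader games. In *IJCAI*.

Möhring, R. H.; Skutella, M.; and Stork, F. 2004. Scheduling with AND/OR precedence constraints. *SIAM J. Comput.* 33(2).

Nguyen, T. H.; Yadav, A.; An, B.; Tambe, M.; and Boutilier, C. 2014. Regret-based optimization and preference elicitation for Stackelberg security games with uncertainty. In *AAAI*.

OpenAI. 2026. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math.

Telgarsky, M. 2016. Benefits of depth in neural networks. In *COLT*.

von Stengel, B., and Zamir, S. 2010. Leadership games with convex strategy sets. *Games Econ. Behav.* 69(2):446–457.

Xu, H. 2016. The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. In *EC*.

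## Appendix: Proof of Lemma 4

We first treat homogeneous systems.

*Removing constants.* Add variables $e_+,e_0,e_-$ and the four clauses
$$e_+<2e_+,\qquad e_-<e_-/2,\qquad e_0\le2e_0,\qquad e_0\le e_0/2 .$$
They say that $e_+>0=e_0>e_-$. Replace each constant $\gamma$ by $\gamma e_+$, $e_0$ or $|\gamma|e_-$, according to its sign. A bound $\gamma\prec y_t$ becomes a clause headed by one of the new variables.

Scaling the positive values and the negative values by separate positive factors preserves the truth of every atom. So any solution can be normalized to $e_\pm=\pm1$, and the new system is equisatisfiable. Let $N$ be its number of variables.

A *partial solution* on a set $V$ of variables assigns values to $V$ so that each clause with head in $V$ has a true atom with both variables in $V$. The pointwise maximum of partial solutions is a partial solution on the union of their domains. Indeed, at each head we can use the atom of a partial solution that attains the maximum there. Hence there is a largest set $V_+$ that carries a positive partial solution.

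**Claim 1.** *One MPG of polynomial size determines $V_+$.*

*Proof.* Call a cycle of atoms *admissible* if the product of its coefficients exceeds $1$, or equals $1$ and all its atoms are weak. By (F3) applied to logarithms, a set of atoms has a positive solution iff all its simple cycles are admissible.

Let $B$ bound the numerators and denominators of the coefficients, and put $Z=N(2N+1)B^N$. For an atom with coefficient $a$, compute an integer $r$ with $Z\ln a\le r\le Z\ln a+2$. This needs only polynomially many bits of $\ln a$. Give the atom weight $r$ if it is weak, and $r-(2N+1)$ if it is strict.

A simple cycle has at most $N$ atoms. Its product is $p/q$ with integers $p,q\le B^N$, and $|\ln(p/q)|\ge B^{-N}$ unless $p=q$. Its weight is therefore:

- at least $ZB^{-N}-N(2N+1)=0$, if $p>q$;
- at most $-ZB^{-N}+2N<0$, if $p<q$;
- at least $0$, if $p=q$ and all atoms are weak;
- at most $2N-(2N+1)<0$, if $p=q$ and some atom is strict.

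So a simple cycle is admissible iff its weight is nonnegative.

Create a Min vertex for each variable, with a zero-weight loop and zero-weight arcs to the clauses it heads. Create a Max vertex for each clause. Each atom $y_s\prec ay_t$ of the clause gives an arc from that vertex to $t$, with the atom's weight.

A positive partial solution tells Max which atoms to choose. Play from its domain then stays among its variables and their clauses, and meets no negative cycle. So all its variables are winning.

Conversely, let $s$ be winning and fix Max's arcs as in (F1). On the variables reachable from $s$, all simple cycles of chosen atoms are admissible. These atoms therefore have a positive solution, which is a partial solution whose domain contains $s$. Thus $V_+$ is the set of winning variables. ∎

**Claim 2.** *Given $V_+$, satisfiability reduces in polynomial time to the existence of a negative solution of a subsystem.*

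*Proof.* Delete $V_+$ and every clause that mentions one of its variables. Call the remaining system $\Sigma_1$.

In any solution of the original system, a true atom with a positive head has a positive right side. So the positive variables form a partial solution and lie in $V_+$. The solution thus restricts to a nonpositive solution of $\Sigma_1$.

Conversely, combine a nonpositive solution of $\Sigma_1$ with a positive partial solution on $V_+$. A deleted clause either has its head in $V_+$, or has an atom with a nonpositive head and a positive right side. It holds in both cases.

Next, let $V_0$ be the largest set on which the zero assignment is a partial solution of $\Sigma_1$. To find it, start with all variables of $\Sigma_1$, and repeatedly remove the head of any clause that has no weak atom with its right variable in the current set. Delete $V_0$ and every clause that mentions it, and call the result $\Sigma_2$.

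In a nonpositive solution of $\Sigma_1$, a true atom with a zero head is weak and has a zero right side. So all zero variables lie in $V_0$, and the solution restricts to a negative solution of $\Sigma_2$. Conversely, a negative solution of $\Sigma_2$ extends by zero on $V_0$ to a solution of $\Sigma_1$, by the same argument as for $V_+$. ∎

*Proof of Lemma 4.* The substitution $y=-1/x$ with $x>0$ turns $y_s\prec ay_t$ into $x_s\prec a^{-1}x_t$. So $\Sigma_2$ has a negative solution iff the transformed system has a positive one. By Claim 1, a second MPG decides this.

For additive systems, express all constants relative to one new reference variable, which can be normalized to $0$ by translation. Scale so that all offsets $w$ are integers, and let $N$ be the number of variables. Give a weak atom weight $Nw$ and a strict atom weight $Nw-1$. A simple cycle meets the condition of (F3) iff its new weight is nonnegative. Partial solutions are again closed under maxima. So, by the argument of Claim 1, the system is satisfiable iff all variables are winning in the corresponding game. ∎
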